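# Learning Heteroscedastic and Other Scale-Free Models Optimally by One Convex Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise level of a regression model is unknown, the data locate the standardized response only within a convex cone. The same is true when only signs or ranks are recorded. We study group-sparse regression with Gaussian design from an arbitrary observed cone. One convex program, with universal tuning, has an error governed by the mean squared distance from a perturbed response to the cone. We prove a matching lower bound for every partition of the sample space into convex cones, down to zero noise; a logarithmic gap can remain only for small groups at very low noise. The proof rests on a dimension-free transport inequality for conditioned Gaussian measures. For the heteroscedastic model of Dalalyan, Hebiri, Meziani and Salmon, we obtain the minimax rate for every noise dictionary. We also estimate the mean and the variance jointly, with a risk that does not grow with the signal-to-noise ratio.

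## 1. Introduction

Consider observations $y_t=\mathsf b^*_t+\mathsf s^*_t\xi_t$, $t=1,\dots,T$, with unknown means and standard deviations. Dalalyan et al. (2013) assume that $1/\mathsf s^*=R\alpha^*$ for a known dictionary $R$ of rank $q$, and that $\mathsf b^*/\mathsf s^*=X\phi^*$ for a group-sparse vector $\phi^*$. The model then reads
$$\operatorname{diag}(Y)R\alpha^*=X\phi^*+\xi, \tag{1}$$
and can be fitted by a second-order cone program (SOCP).

Their goal was to do as well as a statistician who knows the variances. Their bound on the squared error (Theorem 5.2 there) depends on the estimator itself, and it contains the fourth and sixth powers of the signal-to-noise ratio $|X\phi^*|_\infty$. It therefore leaves open what ignorance of the noise level really costs, and whether convex programming pays more than is necessary.

We answer both questions for Gaussian designs. Equation (1) says that the unobserved vector $X\phi^*+\xi$ lies in the observed convex cone $\{\operatorname{diag}(Y)R\alpha:R\alpha\ge0\}$. This cone couples all the observations, so we develop a theory for arbitrary cones.

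**Our contributions and related work.** Let $\sigma\le1$ be the noise-to-signal ratio, and let $d$ be the number of active coefficients plus the usual logarithmic term.

1. For any observed cone, we bound the error of one convex program in terms of a geometric *effective sample size* (Theorem 5.1).
2. For every partition into convex cones, the same quantity limits all estimators (Theorem 5.2). The main tool is an inequality for Gaussian measures that appears to be new (Theorem 5.3).
3. In model (1), for every dictionary, the minimax error for the direction of $\phi^*$ is of order
$$\sigma\sqrt{\frac{d}{T-q+T\sigma}}$$
whenever the denominator exceeds a constant multiple of $d$ (Theorem 6.1). With known variances it is $\sigma\sqrt{d/T}$. Theorem 6.2 treats the mean and the variance themselves.
4. From ranks alone, the minimax error is of order $\sigma\sqrt{d/T}+\sqrt{\sigma d}/T+d/T^2$ (Theorem 6.3).

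Earlier optimal rates concern observations made one coordinate at a time. Matsumoto & Mazumdar (2025) treat sparse binary regression at all noise levels, and Chen & Yuan (2024) treat scalar quantizers. Both use nonconvex iterations and are sharp up to logarithms. Convex programs for particular cones occur in gain calibration (Gribonval et al., 2012) and phase-only sensing (Jacques & Feuillen, 2021).

General convex partitions were studied by Fotakis et al. (2021) and Kalavasis et al. (2026), mainly for estimating a Gaussian mean from many independent cells. Their rates involve an assumed information-preservation constant. Here a single cell is observed, and the information it carries is determined from its geometry.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure. The measure $\gamma_{\mathcal A}$ is $\gamma$ conditioned on $\mathcal A$, and $W_2$ is the quadratic Wasserstein distance. The symbol $\zeta$ denotes a standard Gaussian vector independent of everything else. The letters $c,C$ stand for positive absolute constants that may change from line to line.

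## 2. Background and assumptions

Let $G_1,\dots,G_K$ partition $\{1,\dots,p\}$, and fix $\varepsilon\in(0,1/2]$. Set
$$\lambda_k=8\Big(\sqrt{\operatorname{Card}G_k}+\sqrt{2\log(K/\varepsilon)}\Big),\qquad \Omega(\theta)=\sum_{k=1}^K\lambda_k|\theta_{G_k}|.$$
The unknown vector $\theta^*\in\mathbb R^p$ has active groups $\mathcal K^*$, and $J^*$ is the union of these groups.

**Assumption (A1).** The rows of $X\in\mathbb R^{T\times p}$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$ and $\Sigma_{G_k,G_k}\preceq I$. Write $\|\theta\|=|\Sigma^{1/2}\theta|$. For some $\kappa\in(0,1]$,
$$\Omega(\Delta_{J^{*c}})\le3\,\Omega(\Delta_{J^*})\quad\Longrightarrow\quad\|\Delta\|\ge\kappa|\Delta_{J^*}|.$$

This is a group-restricted eigenvalue condition on $\Sigma$. Angles between parameters are measured in the norm $\|\cdot\|$, and we put
$$d=\kappa^{-2}\sum_{k\in\mathcal K^*}\lambda_k^2.$$

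**Assumption (A2).** We have $\|\theta^*\|=1$ and $\sigma\in[0,1]$. The noise $\xi\sim\mathcal N(0,I_T)$ is independent of $X$, and the latent response is
$$\eta=(X\theta^*+\sigma\xi)/\sqrt{1+\sigma^2}.$$
We observe $X$ and a closed convex cone $\mathcal C\ni\eta$, which is a function of $\eta$.

The rule producing $\mathcal C$ may be unknown. Here are the two situations of interest.

**Heteroscedastic regression.** In (1), let $R$ be deterministic, $r^*=R\alpha^*>0$ and $\|\phi^*\|\ge1$. Then (A2) holds with $\sigma=1/\|\phi^*\|$, $\theta^*=\sigma\phi^*$ and
$$\mathcal C=\{\operatorname{diag}(Y)R\alpha:R\alpha\ge0\}. \tag{2}$$
Blockwise constant and periodic noise levels are of this form. Assumption (A2) also holds if the dictionary is replaced by any closed convex cone containing $r^*$, such as a class of monotone profiles.

**Conic partitions.** A conic partition is a finite or countable family of closed convex cones in $\mathbb R^T$, with nonempty disjoint interiors, whose union has full measure. We observe the cell containing $\eta$. Signs give the partition into orthants, and ranks give the partition into $T!$ order cones. No product structure or symmetry is assumed.

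## 3. Definition of the procedure

A cone contains the origin, so a normalization is needed. We use an *anchor*: an observable vector $a$ with $|a|\le1$ that is a function of $\eta$.

**Definition 3.1.** The *conic square-root Lasso* is a minimizer $(\hat\theta,\hat z)$ of
$$|z-X\theta|+\Omega(\theta)\qquad\text{subject to}\quad z\in\mathcal C,\quad \langle a,X\theta\rangle=1. \tag{3}$$

A minimizer exists whenever $X^\top a\ne0$. For polyhedral cones, (3) is an SOCP.

Put $w=\mathbf E_\zeta\operatorname{dist}(\zeta,\mathcal C)\le\sqrt T$. We call the anchor *valid* if $\langle a,\eta\rangle\ge w/2$. The next result supplies valid anchors. All proofs are in the supplement.

**Theorem 3.2.** In model (1), the anchor $a=\operatorname{sign}(Y)/\sqrt T$ is valid with probability at least $1-e^{-T/25}$. For a conic partition, let $a$ be the unit vector in the direction of the mean of $\gamma_{\mathcal C}$. Given $\mathcal C$, it is valid with probability at least $1-e^{-w^2/50}$.

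## 4. Comments on the procedure

**Tuning parameters.** The weights $\lambda_k$ do not depend on $\sigma$, on the sparsity or on the cone. Using an unsquared distance for this purpose is the idea of the square-root Lasso (Belloni et al., 2011).

**Normalization.** Dalalyan et al. (2013) fix the scale through the likelihood equations for the variance. Program (3) uses one linear constraint instead, and the noise level is fitted afterwards. For signs, this constraint is that of Plan & Vershynin (2013). For a general cell, computing the anchor means integrating against a log-concave law. Both of our applications have explicit anchors.

**Gaussian assumption.** We use a Gaussian design in an essential way: the part of $X$ orthogonal to $\theta^*$ is then independent of $\mathcal C$. This device is familiar from single-index models (Plan & Vershynin, 2016). Dalalyan et al. (2013) allow deterministic designs, so our setting is narrower than theirs in this respect.

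## 5. Risk bounds

Define the effective sample size at scale $\tau>0$ and the information at distance $\delta>0$ by
$$N(\tau)=\frac{\mathbf E_\zeta\operatorname{dist}^2(\eta+\tau\zeta,\mathcal C)}{\tau^2},\qquad I(\delta)=\frac{\delta^2}{\sigma^2+\delta^2}\,N\big(\sqrt{\sigma^2+\delta^2}\big).$$
Both are random through $\eta$, and both are nondecreasing by convexity. We always have $N\le T$. If $\mathcal C$ is a subspace, $N$ is its codimension.

**Theorem 5.1.** Under (A1) and (A2), for every $\delta>0$,
$$\mathbf P\big(\angle(\hat\theta,\theta^*)>\delta,\ \ I(\delta)\ge256\,d,\ \ a\text{ is valid}\big)\le10\varepsilon.$$
For a conic partition with the anchor of Theorem 3.2, the validity condition can be dropped, with $11\varepsilon$ on the right.

In all lower bounds, $\Sigma=I$ and the groups have a common size $m$. Let $\Theta$ be the set of unit vectors with at most $K^*$ active groups, where $2\le K^*\le K$. Put
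$$S=mK^*,\qquad d_0=S+K^*\log(K/K^*),$$
$$\mathfrak R(\delta)=\inf_{\tilde\theta}\sup_{\theta^*\in\Theta}\mathbf P\big(\angle(\tilde\theta,\theta^*)\ge\delta\big).$$
The infimum is over all estimators, which may be randomized and may know $\sigma$ and $K^*$.

**Theorem 5.2.** For every conic partition, every $\sigma\in[0,1]$ and every $\delta\in(0,1]$,
$$\mathfrak R(\delta/128)\ge\tfrac13\,\mathbf P\big(I(\delta)\le cS\big)-Ce^{-cS}, \tag{4}$$
$$\mathfrak R(\delta/12)\ge\tfrac12\,\mathbf P\Big(\int_\sigma^{\sqrt{\sigma^2+\delta^2}}N(\tau)\frac{d\tau}{\tau}\le cd_0\Big)-2e^{-cd_0}. \tag{5}$$
When $\delta\le\sigma$, the integral in (5) is at most $I(\delta)$.

To compare the two theorems, take $\varepsilon=1/K$, so that $d\le C(S+K^*\log K)$ on $\Theta$. Suppose first that $m\ge\log K$. Then (3) reaches accuracy $\delta$ when $I(\delta)\ge CS$, and no estimator reliably reaches $\delta/128$ when $I(\delta)\le cS$. The constants are the same for all partitions, dimensions and noise levels.

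For smaller groups and $K^*\le\sqrt K$, inequality (5) gives the same match for $\delta\le\sigma$. It also does so for larger $\delta$ whenever the integral is of order $I(\delta)$. Otherwise the two thresholds may differ by a factor $\log K$. One cannot replace $S$ by $d_0$ in (4): with $\sigma=0$ and very thin cells, exhaustive search needs only about $2S$ observations.

The lower bound requires showing that a cell carries no information beyond what its distance function detects. This is the role of the following inequality.

**Theorem 5.3.** For every $n$ and every closed convex set $\mathcal A\subset\mathbb R^n$ with nonempty interior,
$$\mathbf E\operatorname{dist}^2(\zeta,\mathcal A)\ \le\ W_2^2(\gamma_{\mathcal A},\gamma)\ \le\ \mathbf E\operatorname{dist}^2(2\zeta,\mathcal A).$$

The transport inequality of Talagrand (1996) bounds the middle term by $2\log(1/\gamma(\mathcal A))$. That bound becomes arbitrarily large when $\mathcal A$ is thin in a single direction, whereas ours stays bounded.

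## 6. Applications

### 6.1 Heteroscedastic regression

Consider model (1) as described in Section 2, under (A1), with the cone (2) and the sign anchor. In this subsection the estimators in $\mathfrak R$ use $(X,Y)$, and the supremum also runs over all $\alpha^*$ with $R\alpha^*>0$.

**Theorem 6.1.** Let $R$ be any matrix of rank $q$ whose range contains a positive vector, and put $M=T-q+T\sigma$. If $M\ge Cd$, then with probability at least $1-12\varepsilon$,
$$\angle(\hat\theta,\phi^*)\le C\sigma\sqrt{d/M}.$$
If $M\ge d_0$, then
$$\mathfrak R\big(c\sigma\sqrt{d_0/M}\big)\ge\tfrac12-2e^{-cd_0}.$$

The rate depends on the dictionary only through its rank. An unknown noise level costs $q$ observations, while the signs of the responses remain worth $T\sigma$ observations. In particular, the known-variance rate holds for all $q\le T/2$, however strong the signal. For $q=T$ one recovers the rate of sparse probit regression.

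To estimate the mean and the variance, let $\hat f$ be the orthogonal projection of $\hat z$ onto the line spanned by $X\hat\theta$. Set
$$\hat r_t=\hat z_t/y_t,\qquad \hat{\mathsf b}_t=\hat f_t/\hat r_t,\qquad \hat{\mathsf s}_t=|\hat z-\hat f|\big/\big(\sqrt T\,\hat r_t\big).$$

**Theorem 6.2.** With probability at least $1-C\varepsilon$,
$$\sum_{t=1}^T\min\Big\{1,\frac{(\hat{\mathsf b}_t-\mathsf b^*_t)^2+(\hat{\mathsf s}_t-\mathsf s^*_t)^2}{\mathsf s_t^{*2}}\Big\}\le C\Big(d+q\log\frac{eT}{q}\Big).$$
A term with $\hat r_t=0$ is counted as $1$.

Up to a constant, this loss dominates the sum of the squared Hellinger distances between the fitted and true conditional laws. The bound does not involve the signal strength, the ratios between variances or the leverages of $R$.

### 6.2 Regression from ranks

Suppose that only the ranks of $\eta$ are observed, as when the response undergoes an unknown increasing transformation. Take $a_t=\operatorname{sign}(\eta_t-\operatorname{median}\eta)/\sqrt T$, which depends only on the ranks. Put
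$$\psi(x)=\sigma\sqrt{x/T}+\sqrt{\sigma x}/T+x/T^2.$$

**Theorem 6.3.** If $T\ge Cd$, then $\angle(\hat\theta,\theta^*)\le C\psi(d)$ with probability at least $1-12\varepsilon$. If $T\ge d_0$, then $\mathfrak R(c\psi(d_0))\ge\frac14-2e^{-cd_0}$.

Thus ranks give the same rate as the full response for all $\sigma\ge1/T$, and give the rate $d/T^2$ at zero noise. Asymptotic efficiency of rank likelihoods at fixed parameters is discussed by Hoff & Basu (2026). A $T^{-2}$ decay was observed numerically, without noise or sparsity, by Nguyen et al. (2011).

## 7. Conclusion and outlook

Under Gaussian design, the distance function of a conic partition determines how well a group-sparse direction can be estimated, and one convex program attains that accuracy. For heteroscedastic regression, the same approach gives the price of every noise dictionary. Non-Gaussian designs, dictionaries that depend on the design, and convex cells that are not cones remain open.

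## 8. Supplement: proofs

We use the following standard facts.

**(F1) Concentration.** An $L$-Lipschitz function of $\zeta$ has variance at most $L^2$. It exceeds its mean, or its median, by $Lx$ with probability at most $e^{-x^2/2}$.

**(F2) Cones.** If $\mathcal C^\circ$ is the polar cone, then $\operatorname{dist}(z,\mathcal C)=\max\{\langle y,z\rangle:y\in\mathcal C^\circ,\ |y|\le1\}$. In particular, this function is sublinear.

**(F3) Gordon's inequality**, in the form given by Thrampoulidis et al. (2015). Let the matrix $G$ and the vectors $g,g'$ have independent standard Gaussian entries. If $u,y$ range over compact sets and $\Psi$ is continuous, then for every $x$,
$$\mathbf P\big(\min_u\max_y\{y^\top Gu+\Psi(u,y)\}<x\big)\le2\,\mathbf P\big(\min_u\max_y\{|u|\,g^\top y+|y|\,g'^\top u+\Psi(u,y)\}\le x\big).$$

**(F4) Contraction** (Caffarelli, 2000). For a convex set $\mathcal A$ of positive measure, $\gamma_{\mathcal A}$ is the image of $\gamma$ under a 1-Lipschitz gradient of a convex function.

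**(F5) Variance bound** (Brascamp & Lieb, 1976). Under a density $e^{-H}$ on an open convex set, with $\nabla^2H\succ0$, we have $\operatorname{Var}f\le\mathbf E\,\nabla f^\top(\nabla^2H)^{-1}\nabla f$.

### 8.1 Proof of Theorem 3.2

For the sign anchor, $\langle a,\eta\rangle=\sum_t|\eta_t|/\sqrt T$ is 1-Lipschitz in $\eta$ and has mean $\sqrt{2T/\pi}$. The claim follows from (F1) and $w\le\sqrt T$.

For a partition, the law of $\eta$ given $\mathcal C$ is $\gamma_{\mathcal C}$. Let $\mu$ be its mean. Its second moment is $T$, because $\mathcal C$ is a cone. The map $F$ given by (F4), being a 1-Lipschitz gradient of a convex function, satisfies
$$|F(x)-F(x')|^2\le\langle F(x)-F(x'),x-x'\rangle.$$
Averaging over independent Gaussian $x,x'$ gives $T-|\mu|^2\le\mathbf E\langle F(\zeta),\zeta\rangle$. Hence
$$w^2\le\mathbf E|\zeta-F(\zeta)|^2\le2|\mu|^2.$$
If $\mu=0$ there is nothing to prove. Otherwise $\langle a,F(\zeta)\rangle$ is 1-Lipschitz with mean $|\mu|\ge w/\sqrt2$, and (F1) concludes. ∎

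### 8.2 Proof of Theorem 5.1

Condition on a value of $\eta$ for which $a$ is valid and $I(\delta)\ge256d$. Put
$$\tau=\sqrt{\sigma^2+\delta^2},\quad f(z)=\operatorname{dist}(\eta+z,\mathcal C),\quad n=\mathbf Ef(\tau\zeta)/\tau,\quad h=\sqrt{2\log(1/\varepsilon)}.$$
We have $d\ge64$ and $h\le\sqrt d/8$. By (F1), $n^2\ge N(\tau)-1$, and by (F2), $n\le w$. Therefore
$$w\ge\delta n/\tau\ge15\sqrt d. \tag{6}$$

Let $\theta^\circ=\sqrt{1+\sigma^2}\,\theta^*$, and let $\Pi$ be the $\Sigma$-orthogonal projector onto the orthogonal complement of $\theta^*$. Then
$$X\theta^\circ=\eta+\sigma\zeta_0,\qquad \zeta_0=(\sigma X\theta^*-\xi)/\sqrt{1+\sigma^2}.$$
The vector $\zeta_0$ is standard Gaussian, and $\eta$, $\zeta_0$, $X\Pi$ are independent.

By the choice of $\lambda_k$ and a union bound, any centered Gaussian vector $g$ with covariance $\preceq\Sigma$ satisfies, with probability at least $1-\varepsilon$,
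$$|\langle g,\Delta\rangle|\le\Omega(\Delta)/8\quad\text{for all }\Delta. \tag{7}$$

**Step 1: the error lies in a restricted set.** Write $L(\theta)=\operatorname{dist}(X\theta,\mathcal C)$, $L_0=L(\theta^\circ)$ and $A_0=\langle a,X\theta^\circ\rangle$. With probability at least $1-2\varepsilon$, we have $L_0\le w+h$ and $A_0\ge w/2-h$. By (6), this gives
$$A_0\ge7\sqrt d,\qquad L_0\le3A_0.$$
Choose $y\in\mathcal C^\circ$ with $|y|\le1$ and $\langle y,X\theta^\circ\rangle=L_0$, as a function of $(\eta,\zeta_0)$. By (7), with probability at least $1-2\varepsilon$,
$$|\langle a,X\Pi\Delta\rangle|\vee|\langle y,X\Pi\Delta\rangle|\le\Omega(\Delta)/8\quad\text{for all }\Delta.$$

Let $\mathcal D$ be the convex set of those $\Delta$ for which
$$\langle a,X\Delta\rangle=0,\qquad (L+\Omega)(\theta^\circ+\Delta)\le(L+\Omega)(\theta^\circ).$$
It contains $0$ and, by homogeneity, $A_0\hat\theta-\theta^\circ$. Write $\Delta\in\mathcal D$ as $b\theta^\circ+v$, with $v=\Pi\Delta$. The linear constraint gives $|b|\le\Omega(\Delta)/(8A_0)$. Thus
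$$-\tfrac12\Omega(\Delta)\le bL_0+\langle y,Xv\rangle\le L(\theta^\circ+\Delta)-L_0\le\Omega(\Delta_{J^*})-\Omega(\Delta_{J^{*c}}).$$
So (A1) applies, and $\Omega(\Delta)\le4\Omega(\Delta_{J^*})\le4\sqrt d\,\|\Delta\|$. It follows that $|b|\le\|\Delta\|/14$, and hence $\|\Delta\|\le2\|v\|$. Altogether,
$$\Omega(\Delta)\le8\sqrt d\,\|v\|,\qquad |b|\le\frac{\sqrt d\,\|v\|}{A_0},\qquad L(\theta^\circ+\Delta)\le(1+b)L_0+5\sqrt d\,\|v\|. \tag{8}$$

We claim that $\|v\|<\delta(1+b)$ throughout $\mathcal D$. If not, equality holds at some point of $\mathcal D$, by convexity. At that point $1+b>0$, since $v=0$ would force $b=0$. Dividing (8) by $1+b$ gives
$$\min_{v'\in\mathcal V}L(\theta^\circ+v')\le L_0+5\sqrt d\,\delta, \tag{9}$$
where $\mathcal V=\{\Pi\Delta:\|\Pi\Delta\|=\delta,\ \Omega(\Delta)\le8\sqrt d\,\delta\}$.

**Step 2: inequality (9) is unlikely.** Express $L$ through (F2), and apply (F3) conditionally on $\zeta_0$. The probability of (9) is at most twice that of
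$$f(\sigma\zeta_0+\delta\zeta)-f(\sigma\zeta_0)\le6\sqrt d\,\delta+\max_{v'\in\mathcal V}|g'^\top\Sigma^{1/2}v'|. \tag{10}$$
By (7), the right-hand side is at most $7\sqrt d\,\delta$ with probability at least $1-\varepsilon$.

Put $\zeta_1=(\sigma\zeta_0+\delta\zeta)/\tau$. Since $f$ is convex and $f(0)=0$, the left-hand side is at least
$$(1-\sigma/\tau)f(\tau\zeta_1)+\big[f(\sigma\zeta_1)-f(\sigma\zeta_0)\big].$$
The first term is at least $(\tau-\sigma)(n-h)$ with probability at least $1-\varepsilon$.

For the bracket we condition on $\zeta_1+\zeta_0$, following Schechtman (2006). The bracket is then an odd, $\sigma$-Lipschitz function of the independent Gaussian vector $\zeta_1-\zeta_0$, whose coordinates have variance $2(1-\sigma/\tau)$. As $2\sigma^2(1-\sigma/\tau)\le\delta^2$, the bracket is at least $-\delta h$ with probability at least $1-\varepsilon$.

Finally, $\delta^2/(2\tau)\le\tau-\sigma\le\delta$. By (6), the left-hand side of (10) is therefore at least
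$$\frac{\delta^2n}{2\tau}-2\delta h\ge7.25\sqrt d\,\delta.$$
So (9) has probability at most $6\varepsilon$.

**Conclusion.** With probability at least $1-10\varepsilon$, the vector $\hat\theta$ is a positive multiple of $\theta^\circ+v$, where for some $\Delta$,
$$v=\Pi\Delta,\qquad\|v\|\le\delta,\qquad\Omega(\Delta)\le8\sqrt d\,\delta. \tag{11}$$
Hence $\angle(\hat\theta,\theta^*)\le\delta$.

For a partition, $I(\delta)\ge256d$ implies $w^2\ge225d$. On cells with this property, Theorem 3.2 bounds the probability of an invalid anchor by $e^{-4d}\le\varepsilon$. ∎

### 8.3 Proof of Theorem 5.3

The first inequality holds because $\gamma_{\mathcal A}$ is supported on $\mathcal A$.

For the second, let $V=\frac\lambda2\operatorname{dist}^2(\cdot,\mathcal A)$, and let $\mu_\lambda$ be the probability measure proportional to $e^{-V}\gamma$. The function $V$ is convex with a Lipschitz gradient. Drive two diffusions by the same Brownian motion:
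$$dU_u=-U_u\,du+\sqrt2\,dB_u,\qquad dZ_u=-(Z_u+\nabla V(Z_u))\,du+\sqrt2\,dB_u.$$
Start them from their stationary laws, $\gamma$ and $\mu_\lambda$. Their difference $D=U-Z$ satisfies
$$D_u=e^{-u}D_0+\int_0^ue^{-(u-s)}\nabla V(Z_s)\,ds. \tag{12}$$

The number $\beta=\mathbf E\langle\nabla V(Z_s),Z_s\rangle$ does not depend on $s$. Integration by parts gives $\beta=n-\mathbf E|Z_u|^2$. Since $n=\mathbf E|U_u|^2$, this reads
$$\beta=\mathbf E\langle D_u,2U_u\rangle-\mathbf E|D_u|^2. \tag{13}$$

Let $P_u$ be the projection of $2U_u$ onto $\mathcal A$. Since $V(P_u)=0$, convexity gives the pathwise inequality
$$\langle\nabla V(Z_s),P_u\rangle\le\langle\nabla V(Z_s),Z_s\rangle\quad\text{for every }s.$$
Inserting it in (12) yields $\mathbf E\langle D_u,P_u\rangle\le\beta+o(1)$ as $u\to\infty$. Together with (13),
$$\mathbf E|D_u|^2\le\mathbf E\langle D_u,2U_u-P_u\rangle+o(1)\le\big(\mathbf E|D_u|^2\big)^{1/2}\big(\mathbf E\operatorname{dist}^2(2\zeta,\mathcal A)\big)^{1/2}+o(1).$$
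Thus $W_2^2(\mu_\lambda,\gamma)\le\mathbf E\operatorname{dist}^2(2\zeta,\mathcal A)$. As $\lambda\to\infty$, $\mu_\lambda$ converges weakly to $\gamma_{\mathcal A}$, and $W_2$ is lower semicontinuous. ∎

### 8.4 A lower bound for arbitrary observations

Suppose we observe $X$ and a variable $O$ drawn from $\eta$ through a fixed Markov kernel. Realize $\eta$ as $B_1$, where $B$ is a standard Brownian motion in $\mathbb R^T$. Put $\nu_0=\sigma^2/9$, $\nu_1=(\sigma^2+\delta^2)/9$ and
$$J(\nu)=\frac{\big|\mathbf E[\eta\mid O,B_{1-\nu}]-B_{1-\nu}\big|^2}{\nu},\qquad\Lambda=\int_{\nu_0}^{\nu_1}J(\nu)\frac{d\nu}{\nu}.$$

**Lemma 8.1.** Let $\delta\in(0,1]$. Assume that $\sigma>0$, or that $O$ is the cell of a conic partition. For an absolute constant $c_1>0$,
$$\mathfrak R(\delta/12)\ge\mathbf P(\Lambda\le c_1d_0)-2e^{-c_1d_0}.$$

*Proof.* Let $\mathcal E(\nu)$ be the experiment in which $\eta=\sqrt{1-\nu}\,X\theta^*+\sqrt\nu\,\xi$. Replace $X$ by $\rho X+\sqrt{1-\rho^2}X'$, where $X'$ is an independent copy. This multiplies $\sqrt{1-\nu}$ by $\rho$, so an experiment with larger $\nu$ can be simulated from one with smaller $\nu$. Our model has $\nu=\sigma^2/(1+\sigma^2)\ge\nu_0$. It therefore suffices to work in $\mathcal E(\nu_0)$.

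There are $e^{3c_1d_0}$ or more $1/2$-separated unit vectors $u_j\perp e_1$ such that each $e_1+u_j$ has at most $K^*$ active groups. Indeed, take the larger of two families:

- a packing of the unit sphere in $S-1$ coordinates;
- a Varshamov–Gilbert packing that uses one coordinate in each of $K^*-1$ of the last $K-1$ groups.

Define $\omega\in(0,\pi/2)$ by $1-\nu_1=(1-\nu_0)\cos^2\omega$, so that $\sin\omega\ge\delta/3$. The vectors $\theta_j=\cos\omega\,e_1+\sin\omega\,u_j$ are at mutual angles of at least $\delta/6$.

Let $P_j$ be the law of $(X,O)$ in $\mathcal E(\nu_0)$ under $\theta_j$, and let $Q$ be its law in $\mathcal E(\nu_1)$ under $e_1$. Let $\ell(\nu,x)$ be the likelihood of $O$ when $\eta\sim\mathcal N(x,\nu I)$. Comparing covariances shows that, under $P_j$,
$$\big(\sqrt{1-\nu_1}\,Xe_1,\ \sqrt{1-\nu_0}\,X\theta_j,\ \eta\big)\quad\text{has the law of}\quad(B_{1-\nu_1},B_{1-\nu_0},B_1).$$
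Hence $dP_j/dQ$ has the law of $\ell(\nu_0,B_{1-\nu_0})/\ell(\nu_1,B_{1-\nu_1})$.

The function $\ell$ solves the heat equation. Given $O$, the process $B$ is the corresponding Doob transform. Its drift at time $1-\nu$ is $\nabla_x\log\ell(\nu,B_{1-\nu})$, which has squared norm $J(\nu)/\nu$. By Itô's formula, the log-likelihood ratio equals $\mathsf M+\Lambda/2$, where $\mathsf M$ is the terminal value of a continuous local martingale with quadratic variation $\Lambda$.

Put $x=c_1d_0$. The maximal inequality for the exponential supermartingale gives $\mathsf M\le\Lambda/2+x$ with probability at least $1-e^{-x}$. So
$$P_j\big(dP_j/dQ\le e^{2x}\big)\ge\mathbf P(\Lambda\le x)-e^{-x}.$$
For a partition and $\nu_0=0$, the same bound follows by letting $\nu\downarrow0$ along the path, because $\eta$ is almost surely interior to its cell.

For any estimator, the events $E_j=\{\angle(\tilde\theta,\theta_j)<\delta/12\}$ are disjoint, so $\sum_jQ(E_j)\le1$. The average over $j$ of $P_j(E_j,\ dP_j/dQ\le e^{2x})$ is thus at most $e^{2x}e^{-3x}$. Subtracting proves the lemma. ∎

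### 8.5 Proof of Theorem 5.2

**Inequality (5).** Let $\nu\le2/9$ and $u=1-\nu$. Given $(\mathcal C,B_u)$, the vector $(\eta-B_u)/\sqrt\nu$ has law $\gamma_{\mathcal A}$, with $\mathcal A=(\mathcal C-B_u)/\sqrt\nu$. The norm of its mean is at most $W_2(\gamma_{\mathcal A},\gamma)$. By Theorem 5.3,
$$J(\nu)\le\nu^{-1}\mathbf E_\zeta\operatorname{dist}^2(B_u+2\sqrt\nu\,\zeta,\mathcal C).$$
Given $\eta$, the law of $B_u$ is $\mathcal N(u\eta,u\nu I)$. Since $\mathcal C$ is a cone,
$$\mathbf E[J(\nu)\mid\eta]\le(u+4)\,N\big(\sqrt{\nu(u+4)}/u\big)\le5N(3\sqrt\nu).$$
Therefore $\mathbf E[\Lambda\mid\eta]$ is at most ten times the integral in (5). Markov's inequality given $\eta$, followed by Lemma 8.1, proves (5).

If $\delta\le\sigma$, the integral is at most $N(\sqrt{\sigma^2+\delta^2})\,\delta^2/(2\sigma^2)\le I(\delta)$. This also proves (4) in that case.

**Inequality (4) for $\delta>\sigma$.** Here $N(\delta)\le2I(\delta)$. By the simulation argument in Lemma 8.1, it suffices to treat $\sigma=0$ and the event $\mathcal G=\{N(\delta)\le2cS\}$. We may assume that $k=S-1$ exceeds a large absolute constant.

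On the first $S$ coordinates, put $\vartheta(x)=(1,\delta x/(8\sqrt k))$ for $x\in\mathbb R^k$. Draw $g\sim\mathcal N(0,I_k)$ and set $\theta^*=\vartheta(g)/|\vartheta(g)|$. Then $\eta=X\theta^*$ is independent of $g$. The posterior law of $g$ given $(X,\mathcal C)$ is $\gamma_{\mathcal A}$, for the convex set
$$\mathcal A=\{x:X\vartheta(x)\in\mathcal C\}.$$
Let $U\sim\mathcal N(0,I_k)$ be independent of everything else. We first show that, on $\mathcal G$,
$$\mathbf P\big(\operatorname{dist}(2U,\mathcal A)>\sqrt k/32\ \big|\ \eta\big)\le1/4. \tag{14}$$

Condition also on $g$ and $U$. Outside an event of exponentially small probability in $k$, we have $|2U-g|\le3\sqrt k$. Then $\vartheta(2U)=\rho\theta^*+v$, with $v\perp\theta^*$, $\rho\ge5/8$ and $|v|\le3\delta/8$. Put $z=X\vartheta(2U)$, whose conditional law is $\mathcal N(\rho\eta,|v|^2I)$.

Move $2U$ by at most $\sqrt k/32$ in directions orthogonal to $g$ and $U$. This produces all the vectors $z+Gx$ with $|x|\le\delta'=\delta/256$, where $G$ is a $T\times(k-2)$ standard Gaussian matrix independent of $z$. If none of them lies in $\mathcal C$, strict separation gives
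$$\min_{y\in\mathcal C^\circ,\,|y|=1}\ \max_{|x|\le\delta'}\{y^\top Gx-\langle y,z\rangle\}<0.$$
By (F3) and (F2), this event has probability at most
$$2\,\mathbf P\big(\delta'|g'|\le\operatorname{dist}(z-\delta'\zeta,\mathcal C)\big),\qquad g'\sim\mathcal N(0,I_{k-2}).$$
Let $\tau^2=|v|^2+\delta'^2\le\delta^2/4$. The distance on the right has second moment $\tau^2N(\tau/\rho)\le c\delta^2S/2$. Also $|g'|\ge\sqrt k/2$, except with exponentially small probability. Markov's inequality proves (14) for small $c$.

By (14), on $\mathcal G$ and with conditional probability at least $1/2$, the median over $U$ of $\operatorname{dist}(2U,\mathcal A)$ is at most $\sqrt k/32$. In that case (F1) and Theorem 5.3 give
$$W_2(\gamma_{\mathcal A},\gamma)\le\sqrt k/32+3\le\sqrt k/16.$$
Every ball of radius $\sqrt k/2$ has exponentially small Gaussian measure. By an optimal coupling and Markov's inequality, every ball of radius $\sqrt k/4$ then has posterior mass at most $1/8$. Hence every estimator $\tilde g$ satisfies
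$$\mathbf P(|\tilde g-g|>\sqrt k/4)\ge\mathbf P(\mathcal G)/3.$$

Finally, the map $\theta\mapsto(\theta_2,\dots,\theta_S)/\theta_1$ is 4-Lipschitz, with respect to the angle, on the spherical cap $\{\theta_1\ge1/2\}$. If $|g|\le2\sqrt k$ and $\angle(\tilde\theta,\theta^*)<\delta/128$, it yields an estimate of $g$ within $\sqrt k/4$. The event $|g|>2\sqrt k$ has exponentially small probability, which proves (4). ∎

### 8.6 Proof of Theorem 6.1

**Upper bound.** The cone (2) lies in the $q$-dimensional space $E=\operatorname{diag}(Y)\operatorname{range}(R)$, so $N(\sigma)\ge T-q$. It also lies in the orthant of $\eta$, so
$$N(\sigma)\ge c\operatorname{Card}\{t:|\eta_t|\le\sigma\}.$$
If $T\sigma\ge M/2$, this count is at least $cT\sigma$ with probability at least $1-e^{-cT\sigma}\ge1-\varepsilon$. Otherwise $T-q\ge M/2$. In both cases $N(\sigma)\ge cM$. Apply Theorems 3.2 and 5.1 with $\delta=C'\sigma\sqrt{d/M}\le\sigma$, for a large absolute constant $C'$.

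**Lower bound.** Draw $r$ from the density proportional to $\prod_tr_t^3e^{-r_t}$ on the positive vectors of $\operatorname{range}(R)$. Take $r^*=r\sqrt{1+\sigma^2}/\sigma$, so that $y_t=\eta_t/r_t$. We apply Lemma 8.1 with $O=Y$.

Given $Y$ and $B_{1-\nu}=x$, the vector $\eta$ has a density $e^{-H}$ on an open cone in $E$, where
$$H(z)=\frac{|z-x|^2}{2\nu}-4\sum_t\log|z_t|+\text{an affine function of }z.$$
Let $\Gamma$ be its covariance, and let $m_t^\pm$ be the conditional expectations of $|\eta_t|^{\pm2}$.

The density vanishes to fourth order at the boundary, so integration by parts is legitimate. The Cramér–Rao inequality then bounds $\Gamma$ from below, on $E$, by the inverse of the expected Hessian of $H$. That expected Hessian is the compression to $E$ of $\nu^{-1}(I+\operatorname{diag}(4\nu m_t^-))$. By eigenvalue interlacing,
$$\operatorname{tr}\Gamma/\nu\ge q-\sum_t\min(1,4\nu m_t^-). \tag{15}$$

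By (F5), the conditional variances of $|\eta_t|^{\pm1}$ are at most $m_t^\pm/4$. The product of these two variables is $1$. Writing its expectation as a product of means plus a covariance gives
$$1\ge\big(\tfrac34-\tfrac14\big)\sqrt{m_t^+m_t^-}.$$
Thus $m_t^-\le4/m_t^+$. Since $\eta_t\sim\mathcal N(0,1)$ unconditionally, Jensen's inequality yields
$$\mathbf E\min(1,4\nu m_t^-)\le\mathbf E\frac{32\nu}{16\nu+m_t^+}\le\mathbf E\frac{32\nu}{16\nu+\eta_t^2}\le11\sqrt\nu.$$

Since $\mathbf E|\eta-B_{1-\nu}|^2=T\nu$, inequality (15) gives
$$\mathbf EJ(\nu)=T-\mathbf E\operatorname{tr}\Gamma/\nu\le T-q+11T\sqrt\nu.$$
For $\delta\le\sigma$ we obtain $\mathbf E\Lambda\le CM\delta^2/\sigma^2$. Choose $\delta=c\sigma\sqrt{d_0/M}$, and apply Markov's inequality and Lemma 8.1. ∎

### 8.7 Proof of Theorem 6.2

Put $D=d+q$. The loss is at most $T$, so we may assume $T\ge CD$. Each of the finitely many events used below has probability at least $1-C\varepsilon$. The estimators $\hat{\mathsf b},\hat{\mathsf s}$ do not change when $\hat\theta$ or $\hat z$ is multiplied by a positive number.

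**Step 1: the standardized fit.** Scale the pair $(\hat\theta,\hat z)$ so that $\hat\theta=\theta^\circ+v$, where (11) holds with $\delta=C\sigma\sqrt{d/T}$. By (7) and (F1), the set of vectors $\Sigma^{1/2}v$ allowed by (11) has Gaussian width at most $2\sqrt d\,\delta$. Chevet's inequality bounds the expected supremum of $|Xv|$ by this width plus $\delta\sqrt T$. With (F1), we get $|Xv|\le C\sigma\sqrt d$.

The vector $\hat z$ is the projection of $\eta+\sigma\zeta_0+Xv$ onto $\mathcal C$. Since $\eta\in\mathcal C\subset E$,
$$|\hat z-\eta|\le\sigma|P_E\zeta_0|+|Xv|\le C\sigma\sqrt D,$$
where $P_E$ is the orthogonal projector onto $E$. Put $f^*=X\phi^*$ and $z^*=f^*+\xi$. After multiplying $\hat z$ by $\sqrt{1+\sigma^2}/\sigma$, we have $|\hat z-z^*|\le C\sqrt D$.

The line spanned by $X\hat\theta$ contains a vector $f^*+e$ with $|e|\le C\sqrt d$. Moreover,
$$|f^*|\ge\sqrt T/2,\qquad|\langle\xi,f^*\rangle|\le\sqrt d\,|f^*|,\qquad\big||\xi|-\sqrt T\big|\le\sqrt d.$$
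So the projection of $\xi$ onto that line has norm at most $C\sqrt d$. With $\hat\rho=|\hat z-\hat f|/\sqrt T$, we conclude that
$$|\hat z-z^*|^2+|\hat f-f^*|^2+T(\hat\rho-1)^2\le CD. \tag{16}$$

**Step 2: the noise profile.** Let $u_t=\hat r_t/r^*_t-1$, so that $\hat z_t-z^*_t=u_tz^*_t$. The vector $u$ lies in a deterministic subspace of dimension $q$. As $u$ ranges over this subspace and $x>0$ varies, there are at most $(CT/q)^q$ sets $\{t:u_t^2>x\}$. This follows by counting the sign patterns of $2T$ affine functions on $\mathbb R^q$.

Put $Q_0=q\log(eT/q)+\log(1/\varepsilon)$. We have $\mathbf Ee^{\xi_t^2/4}\le e^{1/2}$ and $\mathbf Ee^{-z_t^{*2}}\le e^{-1/2}$. By Chernoff's bound and a union bound, all these sets $A$ satisfy
$$\sum_{t\in A}\xi_t^2\le2\operatorname{Card}A+CQ_0,\qquad\operatorname{Card}A\le2\sum_{t\in A}z_t^{*2}+CQ_0.$$
Integrate over $x\in(0,1)$ and use (16). With $\bar u_t=\min(|u_t|,1)$, this gives
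$$\sum_t\bar u_t^2(1+\xi_t^2)\le C(D+Q_0). \tag{17}$$

Finally,
$$\frac{\hat{\mathsf b}_t-\mathsf b^*_t}{\mathsf s^*_t}=\frac{\hat f_t-f^*_t-u_tz^*_t+u_t\xi_t}{1+u_t},\qquad\frac{\hat{\mathsf s}_t-\mathsf s^*_t}{\mathsf s^*_t}=\frac{\hat\rho-1-u_t}{1+u_t}.$$
The terms of the loss with $|u_t|\le1/2$ are controlled by (16) and (17). Each remaining term is at most $1\le4\bar u_t^2$. ∎

### 8.8 Proof of Theorem 6.3

The quantity $\langle a,\eta\rangle=T^{-1/2}\min_x\sum_t|\eta_t-x|$ is 1-Lipschitz in $\eta$. Pairing the coordinates shows that its mean is at least $2\lfloor T/2\rfloor/\sqrt{\pi T}$. For $T\ge C$, the anchor is therefore valid with probability at least $1-e^{-cT}$.

Put $n(\tau)=\min(T,T^2\tau)$. We claim that
$$\mathbf EN(\tau)\le Cn(\tau),\qquad\mathbf P\big(N(\tau)<cn(\tau)\big)\le e^{-cn(\tau)}. \tag{18}$$

For the first claim, let $z=\eta+\tau\zeta$. The vector with coordinates $\max\{z_{t'}:\eta_{t'}\le\eta_t\}$ belongs to $\mathcal C$. Hence
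$$\operatorname{dist}^2(z,\mathcal C)\le\sum_{t,t':\,\eta_{t'}<\eta_t}(z_{t'}-z_t)_+^2.$$
Each pair contributes at most $C\tau^3$ in expectation, because $\eta_t-\eta_{t'}$ has a bounded density. Together with $N\le T$, this proves the first claim.

For the second, monotonicity lets us assume $\tau\le1/T$. Take $\lfloor1/\tau\rfloor$ disjoint intervals of length $\tau$ in $[0,1]$. Each contains at least two coordinates of $\eta$ with probability at least $c(T\tau)^2$. These events are negatively associated, so Chernoff's bound applies (Dubhashi & Ranjan, 1998). With probability at least $1-e^{-cT^2\tau}$, we thus find $cT^2\tau$ disjoint pairs of coordinates at distance at most $\tau$. The order constraint on each pair contributes at least $c$ to $N(\tau)$. This proves (18).

Now let $\tau=\sqrt{\sigma^2+\delta^2}$. Given any constant $C'$, the choice $\delta=C\psi(d)$ yields $\delta^2n(\tau)\ge C'd\tau^2$ when $C$ is large and $T\ge Cd$. The upper bound follows from (18) and Theorem 5.1.

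By (18), the integral in (5) has expectation at most
$$C\min\{T\delta^2/\sigma^2,\ T^2\delta^2/\sigma,\ T^2\delta\}.$$
For $\delta=c\psi(d_0)$ with $c$ small, this is an arbitrarily small multiple of $d_0$. Markov's inequality and (5) give the lower bound. ∎
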